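\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\fb}{\mathbf{f}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{A Complete Barrier Condition for\\ Closed Semi-Algebraic Invariants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A barrier certificate proves safety by one inequality on the Lie derivative of
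one function. Dai, Gan, Xia and Zhan gave a general condition of this kind,
$\LL\varphi\le\psi(\varphi)$. It is only sufficient, and for nonlinear $\psi$ it
need not be convex. In this paper we show that a condition linear in $\varphi$
contains theirs and is complete for closed semi-algebraic invariants. Given a
polynomial vector field on a closed semi-algebraic domain, a closed
semi-algebraic subset is invariant if and only if it is the zero set, in the
domain, of a nonnegative piecewise polynomial $C^r$ function with
$\LL\varphi\le c\rho\varphi$. Here $r$ is any positive integer, $c$ is a constant,
and $\rho$ is a polynomial determined by the degree of the field. No robustness,
boundedness or regularity of the boundary is assumed. In fixed dimension and for
fixed $r$, the degree and the number of pieces are polynomial in the size of the
system and the invariant. If the invariant is one polynomial inequality, a single
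rational function on its complement suffices, although an analytic function may
not. We extend the characterization to hybrid systems. For closed semi-algebraic
initial and unsafe sets, we also show that a certificate is a solution of a
semi-definite program once suitable breakpoints are supplied.
\end{abstract}

\noindent\textbf{Keywords:} barrier certificate, inductive invariant,
completeness, hybrid system, \L ojasiewicz inequality, sum of squares

\section{Introduction}

Controllers that act on physical devices are commonly modelled as hybrid systems
(HSs), and the first question about such a model is whether it can reach an unsafe
state. Since the differential equations can rarely be solved, one looks for an
inductive invariant that excludes the unsafe states. A barrier certificate
presents the invariant as $\varphi\le0$ and justifies it by an inequality on the
Lie derivative $\LL\varphi$. It is natural to ask how many invariants are lost by
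insisting on this form of proof.

Several inequalities have been proposed. Prajna and Jadbabaie \cite{PJ04} used
$\LL\varphi\le0$, and Kong et al.\ \cite{Kong13} used $\LL\varphi\le c\varphi$.
Dai et al.\ \cite[Theorem~1]{DGXZ} allowed $\LL\varphi\le\psi(\varphi)$ for
analytic $\varphi$ and suitable analytic $\psi$. They also combined two functions
into one certificate, and left as future work the combination of more functions
and a library of functions $\psi$. Sogokon et al.\ \cite{SGTP18} introduced vector
barrier certificates, and Panja and Platzer \cite{PP26} axiomatized scalar and
vector comparison rules. All of these are sufficient conditions.

The known completeness results are of two kinds. Those of the first kind keep the
barrier inequality. They assume robust safety \cite{Rat18,Liu22}, or a regular
boundary and compact level sets \cite{KAC}, or else they produce functions with no
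finite algebraic description, possibly depending on time \cite{MS22,MC24}. The
sum-of-squares (SOS) characterizations of \cite{Wu24} presuppose that a barrier
certificate exists. Results of the second kind cover every semi-algebraic
invariant, but give up the barrier inequality. Liu, Zhan and Zhao \cite{LZZ11}
decide invariance by a case analysis on higher Lie derivatives, Platzer and Tan
\cite{PT20} axiomatize this reasoning, and Ghorbal and Sogokon \cite{GS22} give a
topological counterpart. When higher derivatives are used for synthesis, the
constraints become bilinear \cite{Wang22}. The result closest to ours is the
treatment of invariant \emph{equations} in \cite{PT20}, where a sum of squares of
Lie derivatives is shown to satisfy a scalar first-order inequality.

In this paper we show that, for polynomial systems on closed semi-algebraic
domains, the barrier form loses no closed semi-algebraic invariant.
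Theorem~\ref{thm:main} constructs from any such invariant a piecewise polynomial
function of the state, and also a piecewise rational one, that satisfies a linear
first-order inequality. In fixed dimension, and for a fixed order of smoothness,
its size is polynomial in that of the system and the invariant. Thus finitely many
polynomials can always be combined into one certificate, and no library of
functions $\psi$ is then needed. Completeness is meant relative to closed
semi-algebraic invariants; we claim nothing for safe systems that have none.

Section~\ref{sec:pre} fixes the notions. Section~\ref{sec:main} proves the main
theorem and its extension to HSs, and Section~\ref{sec:sdp} turns to semi-definite
programming (SDP). Section~\ref{sec:ex} gives examples that the conditions of
\cite{DGXZ} cannot handle in any degree. Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

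\subsection{Basic notions}

A continuous dynamical system (CDS) consists of an equation $\dot\xx=\fb(\xx)$ on
$\RR^n$, a domain $D$, an initial set $\Xi_0\subseteq D$ and an unsafe set
$S^u\subseteq D$. Unless stated otherwise, $\fb$ is polynomial of degree at most
$d$, where $d\ge1$, and $D$ is closed and semi-algebraic. We write $X_t$ for the
local flow, $\LL u=\nabla u\cdot\fb$, and $Z(u)$ for the real zero set of $u$.

A set $K$ is an \emph{invariant} if every solution $\xx:[0,T]\to D$ with
$\xx(0)\in K$ has $\xx(T)\in K$. It is a \emph{safe invariant} if moreover
$\Xi_0\subseteq K$ and $K\cap S^u=\emptyset$. By the finiteness theorem
\cite[Theorem~2.7.2]{BCR}, every closed semi-algebraic set can be written with
finitely many polynomials as
\begin{equation}\label{eq:K}
 \bigcup_i\bigcap_j\{p_{ij}\le0\}.
\end{equation}

Put $\rho=(1+|\xx|^2)^{\lfloor d/2\rfloor}$. A \emph{weight} is a polynomial
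$\sigma=C(1+|\xx|^2)^M$ with $C\ge1$ and $M\in\mathbb N$. For every weight,
$|\LL\sigma|/(\rho\sigma)$ is bounded. We use \L ojasiewicz's inequality in the
following form \cite[Proposition~2.6.2 and Theorem~2.6.6]{BCR}.

\begin{lemma}\label{lem:loj}
Let $u,v,\xi$ be continuous semi-algebraic functions on a closed semi-algebraic
set $B$. Suppose that $u,v\ge0$ and that $u$ vanishes wherever $v$ does. Then
$|\xi|\,u^N\le\sigma v$ on $B$ for some integer $N\ge1$ and some weight $\sigma$.
\end{lemma}

\begin{definition}[Splines]
Fix an integer $r\ge1$ and put $[u]=\max(u,0)^{r+1}$. The ring $\cS$ of
\emph{splines} is the smallest ring of functions on $\RR^n$ that contains the
polynomials and is closed under $u\mapsto[u]$.
\end{definition}

Every spline is of class $C^r$ and is polynomial on each set of a finite
semi-algebraic partition.

\subsection{Barrier certificates}

The \emph{General Barrier Condition} (\textbf{GBC}) of \cite[Theorem~1]{DGXZ} asks
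for analytic functions $\varphi$ and $\psi$ such that
\[
 \varphi\le0\text{ on }\Xi_0,\qquad \LL\varphi\le\psi(\varphi)\text{ on }D,\qquad
 \varphi>0\text{ on }S^u,
\]
and such that solutions of $\dot\theta=\psi(\theta)$ with $\theta(0)\le0$ stay
nonpositive. Then $\{\varphi\le0\}$ is a safe invariant. The combined certificates
of \cite[Theorem~2]{DGXZ} and the vector certificates of \cite{SGTP18} give safe
invariants of the form $\{\varphi_1\le0,\dots,\varphi_m\le0\}$.

\section{Completing Barrier Certificate Conditions}\label{sec:main}

\subsection{A complete barrier certificate condition for CDSs}

A $C^1$ function $\varphi$ satisfies the \emph{Linear Barrier Condition}
(\textbf{LBC}) with constant $c\ge0$ if
\[
 \varphi\le0\text{ on }\Xi_0,\qquad \LL\varphi\le c\rho\varphi\text{ on }D,\qquad
 \varphi>0\text{ on }S^u.
\]
By Gronwall's inequality, $\{\varphi\le0\}$ is then a safe invariant. For fixed
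$c$ the solutions form a convex set. If $\varphi\ge0$ and $D$ is bounded, $\rho$
can be absorbed into $c$, which gives the inequality of \cite{Kong13}. The gain
will therefore come from the functions admitted. We first note that two
breakpoints can replace any $\psi$.

\begin{proposition}\label{prop:gbc}
Let $\fb$ be any locally Lipschitz field and $D$ any set. If $(\varphi,\psi)$
satisfies \textbf{GBC}, then $1-[1-[\varphi]]$ satisfies \textbf{LBC} with $1$ in
place of $\rho$, and it defines the same invariant.
\end{proposition}

\begin{proof}
The requirement on $\psi$ forces $\psi(0)\le0$, so $\psi(\theta)\le c\theta$ on
$[0,1]$ for some $c\ge0$. The function $\eta(\theta)=1-[1-[\theta]]$ is
nondecreasing, equals $0$ for $\theta\le0$, and equals $1$ for $\theta\ge1$. On
$[0,1]$ we have $\theta\eta'\le(r+1)^2\theta^{r+1}\le(r+1)^2\eta$. Hence
$\LL(\eta(\varphi))\le(r+1)^2c\,\eta(\varphi)$ on $D$.
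\end{proof}

Now let $K$ be a set of the form \eqref{eq:K}, and put $E=D\setminus K$. Let
$\cR\subseteq\cS$ be the ring generated by the polynomials and the functions
$[p_{ij}]$ that come from $K$. Let $\cQ$ be the ring of semi-algebraic $C^r$
functions $u$ on $\RR^n$ such that $Qu=P$ for some $P,Q\in\cR$ with $Q>0$ on $E$.
Thus $\cS$ allows new breakpoints but no denominators, whereas on $E$ the ring
$\cQ$ allows denominators but no new breakpoints. Let $\cP$ be the family of
polynomials that describe $K$ and $D$, and define the \emph{size}
$\Lambda=1+d+\sum_{p\in\cP}(1+\deg p)$.

\begin{theorem}[Completeness]\label{thm:main}
Let $\fb$ be polynomial, let $D$ and $K$ be closed semi-algebraic sets, and let
$\cF$ be either $\cS$ or $\cQ$. Then $K$ is an invariant if and only if there are
$\varphi\in\cF$ and $c\ge0$ such that
\begin{equation}\label{eq:cert}
 \varphi\ge0,\qquad D\cap Z(\varphi)=D\cap K,\qquad
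 \LL\varphi\le c\rho\varphi\text{ on }D.
\end{equation}
The function $\varphi$ can be chosen with at most $\Lambda^{C}$ pieces, each of
degree at most $\Lambda^{C}$, where $C$ depends only on $n$ and $r$. For
$\cF=\cQ$ the same bounds hold for $P$ and $Q$.
\end{theorem}

Sufficiency is Gronwall's inequality. Necessity and the bounds are proved in the
next three subsections. Applying the theorem to a safe invariant gives at once:

\begin{corollary}\label{cor:safe}
A CDS has a closed semi-algebraic safe invariant if and only if some spline
satisfies \textbf{LBC}.
\end{corollary}

For one inequality the theorem takes a form reminiscent of Hilbert's 17th problem.
As in that problem, the denominator cannot be dropped (Example~\ref{ex:den}).

\begin{corollary}\label{cor:rat}
For a polynomial $p$, the set $\{p\le0\}$ is an invariant if and only if there are
polynomials $P,Q$ and $c\ge0$ such that
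\[
 0<P\le Q\quad\text{and}\quad \LL\Bigl(\frac{pP}{Q}\Bigr)\le c\rho\,\frac{pP}{Q}
 \qquad\text{on }D\cap\{p>0\}.
\]
\end{corollary}

\begin{proof}
Let $\{p\le0\}$ be an invariant and take $\varphi\in\cQ$ from
Theorem~\ref{thm:main}. Elements of $\cR$ are polynomials on $\{p>0\}$, so near
$E$ we have $\varphi=P_0/Q_0$ with polynomials $P_0,Q_0>0$.
Lemma~\ref{lem:loj} gives $\varphi^N\le\sigma\max(p,0)$ on $D$. Take $P=P_0^N$ and
$Q=\sigma pQ_0^N$, so that $pP/Q=\varphi^N/\sigma$.

Conversely, suppose that a solution in $D$ has $p=0$ at time $t_0$ and $p>0$ on
$(t_0,t_1]$. Along it, $pP/Q$ tends to $0$ as $t\downarrow t_0$. Gronwall's
inequality gives $pP/Q\le0$ at $t_1$, a contradiction.
\end{proof}

\begin{remark}
For $D=\RR^n$ there is a classical candidate, the squared distance to $K$
\cite{Bony}. In general it is neither differentiable nor piecewise rational, and
with a domain it can violate the inequality. For $\fb=(1,0)$,
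$D=\{x_2\ge x_1^2\}$ and the invariant $K=\{0\}$, the ratio
$\LL|\xx|^2/|\xx|^2$ is unbounded above on $D$ near $0$.
\end{remark}

\begin{remark}
The degree of $\rho$ is the least even number that works. Take
$\fb=(x_1x_2^{d-1},0)$, $D=\RR^2$ and $K=\{x_1=0\}$, and fix $x_2>0$. If
$\LL\varphi\le\lambda\varphi$ for $0<x_1\le1$, then
$\varphi(x_1,x_2)\ge x_1^{\lambda/x_2^{d-1}}\varphi(1,x_2)$ there. Since
$\varphi=O(x_1)$, this forces $\lambda\ge x_2^{d-1}$.
\end{remark}

\subsection{Combining barrier certificates}

Until the end of Section~\ref{sec:deg}, $K$ is an invariant. Let $\cF_+$ be the
set of nonnegative $u\in\cF$ that are positive on $E$. It contains
\[
 \kappa_l=\prod_i\sum_j\max(p_{ij},0)^l\qquad(l\ge r+1).
\]
We have $Z(\kappa_l)=K$, and $\LL^i\kappa_l\in\cR$ for $i\le l-r-1$.

A nonnegative $C^1$ function $u$ is \emph{tame} on a set $A$ if
$\LL u\le c\rho u$ on $A$ for some $c\ge0$. Weights are tame, and so are sums and
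products of tame functions. Every nonnegative $C^1$ function is tame on its zero
set, since its gradient vanishes there. We need an element of $\cF_+$ that
vanishes on $K$ and is tame on $D$.

The first lemma merges two certificates when the second is valid only inside the
invariant defined by the first. This is the situation of the differential cuts of
\cite{PC08} and of the combined certificates of \cite{DGXZ}.

\begin{lemma}\label{lem:cut}
Let $w,u\in\cF$ be nonnegative, with $w$ tame on $D$ and $u$ tame on $D\cap Z(w)$.
Then $\sigma w+u^{N+1}$ is tame on $D$ for some $N\ge1$ and some weight $\sigma$.
\end{lemma}

\begin{proof}
Let $\LL u\le c\rho u$ on $D\cap Z(w)$, and put
$B=D\cap\{\LL u\ge(c+1)\rho u\}$. Then $u=0$ on $B\cap Z(w)$, so
$|\LL u|u^N\le\sigma w$ on $B$ by Lemma~\ref{lem:loj}. Hence $\LL(u^{N+1})$ is at
most $(N+1)\sigma w$ on $B$, and at most $(N+1)(c+1)\rho u^{N+1}$ on
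$D\setminus B$.
\end{proof}

The second lemma repairs a function that is known to behave well only near some of
its zeros.

\begin{lemma}\label{lem:patch}
Let $A\subseteq D$ be closed and semi-algebraic, and let $w,h\in\cF_+$ with $w$
tame on $A$. Suppose that each point of $(A\cap Z(h))\setminus Z(w)$ has a
neighbourhood in $A$ on which $\LL h\le2h$. Then some $u\in\cF_+$ with
$Z(u)=Z(h)\cup Z(w)$ is tame on $A$.
\end{lemma}

\begin{proof}
For $a,b\ge0$ put
\[
 \mu(a,b)=b^{r+1}-[b-a]\quad\text{if }\cF=\cS,\qquad
 \mu(a,b)=\Bigl(\frac{a^2b^2}{a^2+b^2}\Bigr)^{r}\quad\text{if }\cF=\cQ,
\]
with $\mu(0,0)=0$. The function $\mu$ is nondecreasing in each argument and
vanishes exactly when $ab=0$. It is homogeneous of degree $e=r+1$ or $e=2r$, and
it is of class $C^r$. It maps $\cF_+\times\cF_+$ to $\cF_+$. In the second case
this holds because $Qa=P_1$ and $Qb=P_2$ imply
$Q^{2r}(P_1^2+P_2^2)^r\mu=(P_1P_2)^{2r}$.

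For $a,b>0$ let $\theta=a\,\partial_a\mu/\mu$. Euler's identity gives
$b\,\partial_b\mu/\mu=e-\theta$, so $0\le\theta\le e$. Moreover $\theta\le eb/a$.
Indeed, in the first case $\theta=0$ when $b\le a$, and in the second
$\theta=eb^2/(a^2+b^2)$.

Let $B$ be the closure of $A\cap\{\LL h>2h\}$. By hypothesis
$B\cap Z(h)\subseteq Z(w)$, so Lemma~\ref{lem:loj} gives
$|\LL h|w^N\le\sigma h^2$ on $B$. Put $u=\mu(\sigma h,w^N)$. At points of $A$
where $u>0$,
\[
 \frac{\LL u}{u}=\theta\,\frac{\LL\sigma}{\sigma}+(e-\theta)N\frac{\LL w}{w}
 +\theta\,\frac{\LL h}{h}.
\]
The first two terms are at most a constant times $\rho$. The third is at most $2e$
off $B$, and at most $e\,w^N|\LL h|/(\sigma h^2)\le e$ on $B$.
\end{proof}

By a \emph{variety} we mean an algebraic subset of $\CC^n$. We call it
\emph{$\LL$-stable} if its ideal is closed under $\LL$. The zero set of an ideal
closed under $\LL$ is $\LL$-stable, and so are its irreducible components
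\cite{Kap}. The next lemma is the sum-of-squares argument of \cite{PT20}, with
control of the growth at infinity added.

\begin{lemma}\label{lem:omega}
For each variety $V$ there is a real polynomial $\omega_V\ge0$ with
$Z(\omega_V)=V\cap\RR^n$ such that, if $V$ is $\LL$-stable,
$|\LL\omega_V|\le c\rho\,\omega_V$ on $\RR^n$ for some $c$. In that case the flow
preserves $V\cap\RR^n$ in both directions of time.
\end{lemma}

\begin{proof}
Let the ideal $I$ of $V$ have a Gr\"obner basis of degree at most $e$ for a graded
order. Let $b_1,\dots,b_m$ be a linear basis of the space $I_{\le e}$ of its
elements of degree at most $e$, and put $\omega_V=\sum|b_i|^2$ on $\RR^n$.
Division by the Gr\"obner basis does not raise degrees. Hence $I_{\le e+d-1}$ is
spanned by the products of the $b_j$ with monomials of degree at most $d-1$. If
$V$ is $\LL$-stable, it follows that $\LL b_i=\sum_ja_{ij}b_j$ with
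$\deg a_{ij}\le d-1$. This gives the inequality, and Gronwall's inequality gives
the last assertion.
\end{proof}

\subsection{Constructing the certificate}\label{sec:constr}

Let $W$ be an irreducible $\LL$-stable variety. Let $g$ be the product of those
$p\in\cP$ that do not vanish identically on $W$, and put
\[
 g_k=\LL^kg,\qquad A=\overline{E\cap W}\subseteq D\cap W,
\]
where the closure is Euclidean. The signs of the members of $\cP$ determine
membership in $E$, and they are locally constant on $W\cap\RR^n$ at points where
$g\ne0$. Therefore
\begin{equation}\label{eq:sign}
 \xx\in A\text{ and }g(\xx)\ne0\quad\Longrightarrow\quad\xx\in E.
\end{equation}

The next lemma is the only place where the invariance of $K$ is used. The idea is
that a trajectory starting in $K$ cannot enter $E$, and that a thin horn around it
then avoids $A$ as well. We build a function that decreases along the flow and is
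positive outside this horn. The use of the first nonzero Lie derivative follows
\cite{LZZ11}.

\begin{lemma}\label{lem:horn}
Let $k\ge1$, let $V\subseteq W$ be a variety on which $g_0,\dots,g_{k-1}$ vanish,
and put $F=A\cap K\cap V$. There is $h\in\cR\cap\cF_+$ with $A\cap Z(h)=F$ such
that each point of $F\setminus Z(g_k)$ has a neighbourhood in $A$ on which
$\LL h\le2h$.
\end{lemma}

\begin{proof}
\emph{Step 1: a decreasing function.} Put $m=2k+1$, $\tau=g_{k-1}$,
$\gamma=g_k=\LL\tau$, and
\[
 \zeta=\kappa_{r+m+2}+\omega_V+\sum_{j<k}g_j^2.
\]
Then $A\cap Z(\zeta)=F$, and $\LL^i\zeta\in\cR$ for $i\le m+1$. For
$0\le i\le m+1$ define $v_i=\gamma^{2m+2-2i}\zeta_i\in\cR$, where
\[
 \zeta_0=\zeta,\qquad \zeta_{i+1}=(2m+2-2i)\zeta_i\LL\gamma+\gamma\LL\zeta_i .
\]
Then $\LL v_i=\gamma v_{i+1}$ for $i\le m$. Set
\[
 h_0=\sum_{i=0}^m\frac{(-\tau)^i}{i!}\,v_i-(\gamma\tau)^m .
\]
The sum is the truncated Taylor series that transports $v_0$ from the section
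$\tau=0$ along the flow. Its Lie derivative telescopes, so
\begin{equation}\label{eq:Lh0}
 \LL h_0=\frac{(-\tau)^m}{m!}\gamma v_{m+1}
 -m(\gamma\tau)^{2k}(\gamma^2+\tau\LL\gamma)
 =-\tau^{2k}\bigl(m\gamma^{2k+2}+O(|\tau|)\bigr)
\end{equation}
on bounded sets. Also $h_0=0$ on $F$.

Fix $\xx_0\in F$ with $\gamma(\xx_0)\ne0$. In the local estimates below, constants
may depend on $\xx_0$. The flow is transversal to $\{\tau=0\}$ at $\xx_0$. So each
$\xx$ near $\xx_0$ can be written as $\xx=X_s(\yy)$ with $\tau(\yy)=0$, where
$(\yy,s)\to(\xx_0,0)$ as $\xx\to\xx_0$, and $|\tau(\xx)|$ is comparable to $|s|$.
We have $h_0(\yy)=\gamma(\yy)^{2m+2}\zeta(\yy)$. Integrating \eqref{eq:Lh0} gives
\begin{equation}\label{eq:local}
 h_0(\xx)=\alpha\,\zeta(\yy)-\beta\,s^{2k+1},
\end{equation}
where $\alpha$ and $\beta$ depend on $\xx$ but lie between two positive constants.

\emph{Step 2: $h_0>0$ on $A\setminus F$ near $\xx_0$.} Let $\xx\in A\setminus F$.
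If $s<0$, the claim follows from \eqref{eq:local}. If $s=0$, it follows from
$\zeta(\xx)>0$. Suppose that $s>0$ and $h_0(\xx)\le0$. Then \eqref{eq:local} gives
$g_j(\yy)=O(s^{k+1/2})$ for $j<k$. Choose $\delta\in(0,1]$ such that
$|g_k(X_t(\yy))|\ge|\gamma(\xx_0)|/2$ for all $t\in[0,\delta]$ and all $\yy$ near
$\xx_0$. By Taylor's formula,
\[
 |g(X_t(\yy))|\ge\frac{|\gamma(\xx_0)|}{2\,k!}\,t^k-O(s^{k+1/2})>0
 \qquad(s\le t\le\delta),
\]
provided $\xx$ is close enough to $\xx_0$. The same formula gives
$g(X_t(\xx_0))\ne0$ for $0<t\le\delta$.

Both trajectories lie in $W$, so the signs of the members of $\cP$ are constant on
each of these two arcs. The signs on the two arcs agree, because $X_\delta(\yy)$
is close to $X_\delta(\xx_0)$. By \eqref{eq:sign}, $\xx=X_s(\yy)$ lies in $E$.
Hence $X_t(\xx_0)\in E=D\setminus K$ for all $t\in(0,\delta]$. As
$\xx_0\in K\cap D$, this contradicts the invariance of $K$.

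\emph{Step 3: positivity on all of $A\setminus F$.} Put
$\Delta=\gamma^2-2\tau\LL\gamma$, so that $\LL\Delta=-2\tau\LL^2\gamma$. Let
$Y=(A\setminus F)\cap\{h_0\le0\}$. A point of $\overline Y\cap Z(\zeta)$ lies in
$F$, and $\gamma$ vanishes there by Step~2. Hence $\Delta$ vanishes there too.
Lemma~\ref{lem:loj} gives $|h_0|\Delta^{2N}\le\sigma\zeta^{m+1}$ on
$\overline Y$. Therefore
\[
 h_1=\Delta^{2N}h_0+2\sigma\zeta^{m+1}
\]
is positive on $A\setminus F$ and zero on $F$.

\emph{Step 4: the inequality.} Let $\xx\in A$ be near $\xx_0$. Then
$h_0(\xx)\ge0$, and \eqref{eq:local} gives
$\zeta(\xx)\le\zeta(\yy)+O(|s|)=O(h_0+|s|)$. Hence
$\LL(\sigma\zeta^{m+1})=O(h_0^m+|s|^{2k+1})$. Also $\LL(\Delta^{2N})=O(|s|)$ and
$\Delta(\xx_0)>0$. Together with \eqref{eq:Lh0} this gives constants $c_1,c_2>0$
with
\[
 \LL h_1\le-c_1s^{2k}+c_2\bigl(|s|^{2k+1}+|s|h_0+h_0^m\bigr).
\]
Both $s$ and $h_0$ tend to $0$ as $\xx\to\xx_0$. So near $\xx_0$ the right side is
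at most $\Delta^{2N}h_0\le h_1$.

Finally put $h=h_1^2+\omega_W$. It is positive on $E\setminus W$ and on
$E\cap W\subseteq A\setminus F$, so $h\in\cF_+$. On $A$ both $\omega_W$ and
$\LL\omega_W$ vanish, and $h_1\ge0$. The two assertions about $h$ follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}: existence]
We prove the following statement by induction on $\dim W$.
\begin{quote}
(I) For each irreducible $\LL$-stable variety $W$, some $u_W\in\cF_+$ is tame on
$D$ and vanishes on $K\cap W$.
\end{quote}
The case $W=\CC^n$ gives \eqref{eq:cert}. Fix $W$, with $g_k$ and $A$ as above.
The variety $W'=W\cap\{g_k=0\text{ for all }k\ge0\}$ is $\LL$-stable. It is a
proper subvariety of $W$, since $g$ does not vanish identically on $W$. So (I)
holds for its components. We now prove a second statement, by induction on
$\dim V$.
\begin{quote}
(II) For each irreducible variety $V\subseteq W$, some $w_V\in\cF_+$ is tame on
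$A$ and vanishes on $A\cap K\cap V$.
\end{quote}
If $V\subseteq W'$, take $w_V=u_{W''}$ for a component $W''$ of $W'$ that contains
$V$. Otherwise let $k$ be least such that $g_k$ does not vanish identically on
$V$. The components $V'$ of $V\cap\{g_k=0\}$ have smaller dimension. Let $w$ be
the product of the functions $w_{V'}$, with $w=1$ if there are none. Then
$w\in\cF_+$ is tame on $A$ and vanishes on $A\cap K\cap V\cap Z(g_k)$. If $k=0$,
we may take $w_V=w$, since $g=0$ on $A\cap K$ by \eqref{eq:sign}. If $k\ge1$, we
obtain $w_V$ by applying Lemma~\ref{lem:patch} to $w$ and the function $h$ of
Lemma~\ref{lem:horn}. This proves (II).

In particular, $w_W$ vanishes on $A\cap K$. The neighbourhood hypothesis of
Lemma~\ref{lem:patch} is therefore vacuous for $w=w_W$ and $h=\kappa_{r+1}$. We
obtain $u\in\cF_+$ that is tame on $A$ and vanishes on $K$. It is then tame on
$D\cap W\subseteq A\cup K$. By Lemmas~\ref{lem:cut} and~\ref{lem:omega}, a function
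$u_W=\sigma\omega_W+u^{N+1}$ is tame on $D$. This proves (I).
\end{proof}

\subsection{The size of the certificate}\label{sec:deg}

\begin{proof}[Proof of Theorem~\ref{thm:main}: bounds]
Call a number \emph{small} if it is at most $\Lambda^C$ with $C$ depending only on
$n$ and $r$. A family of polynomials is small if its cardinality and degrees are.
A set is small if it is a union of sign classes of a small family. A function is
small if it is rational of small degree on each sign class of a small family. Both
inductions above are on dimension, so the recursion has depth $O(n^2)$. It thus
suffices to show that one step turns small data into small data.

\emph{Varieties.} We use three known bounds, each polynomial for fixed $n$.
\begin{enumerate}
\item If polynomials of degree at most $\delta$ define a variety, the degrees of
its components sum to at most $\delta^n$. An irreducible variety of degree
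$\delta$ is defined by polynomials of degree at most $\delta$ \cite{Heintz}.
\item The radical of an ideal generated in degree at most $\delta$ has a Gr\"obner
basis whose degree is polynomially bounded in $\delta$ \cite{Lap,Dube}.
\item If $g$ does not vanish identically on a complex trajectory, its order of
vanishing at a point of that trajectory is at most a number $\nu$ that is
polynomially bounded in $d$ and $\deg g$ \cite{Gab}. (At an equilibrium this is
trivial.)
\end{enumerate}
By the third bound, $W'$ is cut out of $W$ by $g_0,\dots,g_\nu$, and $k\le\nu$ in
(II). By the first, $W'$ and $V\cap\{g_k=0\}$ have a small number of components,
each of small degree. By the second, $\omega_V$ and $\omega_W$ have small degree.

\emph{Sets and functions.} In a bounded number of variables, a small family has a
small number of sign classes, and quantifier elimination turns small sets into
small sets \cite{BPR}. Consequently sums and products of a small number of small
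functions are small, and so are $[u]$ and $\mu(a,b)$ for small $u,a,b$. The
functions $\zeta_i$ are polynomial on the sign classes of $\cP$, with degrees
growing linearly in $i$, so $h_0$ is small. The sets $A$, $B$, $\overline Y$ and
the graphs of the functions to which Lemma~\ref{lem:loj} is applied are defined
from small sets with a bounded number of variables. So they are small as well.

\emph{Exponents.} It remains to see that small data in Lemma~\ref{lem:loj} allow
small $N$ and $\deg\sigma$. This is known \cite{Sol}, and the argument is short.
For $t\ge1$ let $\theta(t)$ be the maximum of $1$, of $u$ and $|\xi|$ on
$B\cap\{|\xx|\le t\}$, and of $1/v$ on the compact set
$B\cap\{|\xx|\le t,\ u\ge1/t\}$. The function $\theta$ is finite and
nondecreasing, and its graph is small. It therefore satisfies a nonzero polynomial
equation of small degree. Cauchy's bound on roots gives $\theta(t)=O(t^N)$ with
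$N\ge1$ small. Hence $u$ and $|\xi|$ are $O((1+|\xx|)^N)$. Where $u>0$, the choice
$t=1+|\xx|+1/u$ gives $u^N/v=O\bigl((1+(1+|\xx|)u)^N\bigr)$. So $|\xi|u^N/v$ is
bounded by a weight of small degree.

Thus all the functions constructed are small. For $\cF=\cQ$, each step computes
the new pair $(P,Q)$ from earlier pairs by polynomial expressions of small degree.
So these pairs are small too.
\end{proof}

\subsection{A complete barrier certificate condition for HSs}

Consider an HS with finitely many modes $q$, each carrying a CDS
$(\fb_q,D_q,\Xi_q,S^u_q)$ as in Section~\ref{sec:pre}, and finitely many jumps
$e=(q,q')$. A jump has a closed semi-algebraic guard $G_e\subseteq D_q$ and a
continuous semi-algebraic reset $R_e:G_e\to D_{q'}$. A safe invariant of the HS is
a family of safe invariants $K_q$ with $R_e(K_q\cap G_e)\subseteq K_{q'}$ for all
$e$. If one exists, no unsafe state is reachable.

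\begin{theorem}\label{thm:hs}
Such an HS has a closed semi-algebraic safe invariant if and only if there are
nonnegative splines $\varphi_q$, integers $N_e\ge1$ and weights $\sigma_e$ such
that each $\varphi_q$ satisfies \textbf{LBC} in mode $q$ and
\begin{equation}\label{eq:jump}
 \varphi_{q'}(R_e(\xx))^{N_e}\le\sigma_e(\xx)\,\varphi_q(\xx)
 \qquad\text{for all }e=(q,q')\text{ and }\xx\in G_e .
\end{equation}
For fixed constants, exponents and weights, these conditions are convex in
$(\varphi_q)_q$.
\end{theorem}

\begin{proof}
Given the splines, take $K_q=Z(\varphi_q)$. Given the invariant, take $\varphi_q$
from Theorem~\ref{thm:main}. On $G_e$ the function $\varphi_{q'}\circ R_e$
vanishes wherever $\varphi_q$ does, so Lemma~\ref{lem:loj} gives \eqref{eq:jump}.
Convexity holds because $t\mapsto t^{N_e}$ is convex on $[0,\infty)$.
\end{proof}

The jump condition of \cite[Theorem~3]{DGXZ} has $N_e=1$. Example~\ref{ex:jump}
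shows that this is not enough.

\section{Discovering Barrier Certificates by SDP}\label{sec:sdp}

A nonnegative polynomial need not be SOS, so the passage to an SDP might lose
completeness again. We show that it does not, even on unbounded domains. In this
section $r=1$, and each of $\Xi_0$, $D$ and $S^u$ is a finite union of basic
closed sets $\{b_1\ge0,\dots,b_j\ge0\}$, which we call its \emph{parts}.

\subsection{Templates}

A \emph{tower} is a finite list of polynomials
$u_i\in\RR[\xx,z_1,\dots,z_{i-1}]$. It specifies breakpoints by defining the
functions $z_i=\max(u_i,0)$ of $\xx$. Call $z_i$ \emph{regular} if $u_i$ is a
polynomial in $\xx$ and the squares of earlier regular variables. A
\emph{template} is a polynomial $\Phi$ in $\xx$ and the squares of the regular
variables. Templates represent splines, and every spline is represented over some
tower. The rule $\LL(z_i^2)=2z_i\LL u_i$ computes $\LL\Phi\in\RR[\xx,\zz]$
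linearly from the coefficients of $\Phi$.

For a basic closed set $B$, consider its defining polynomials together with all
\[
 z_i,\qquad z_i-u_i,\qquad -z_i(z_i-u_i).
\]
These are simultaneously nonnegative exactly on the graph of $\zz$ over $B$. Let
$T(B)$ be the cone of sums of products of them with SOS coefficients. We ask that
\begin{equation}\label{eq:sos}
 -\Phi\in T(B_0),\qquad c\rho\Phi-\LL\Phi\in T(B),\qquad \Phi-1\in T(B_u)
\end{equation}
for all parts $B_0$ of $\Xi_0$, $B$ of $D$ and $B_u$ of $S^u$. Once the tower, the
constant $c$ and a degree bound are fixed, this is an SDP in $\Phi$ and the SOS
coefficients.

\subsection{Completeness of the SDP}

\begin{lemma}\label{lem:sos}
Let $G,H\in\RR[\xx,\zz]$, and suppose that on the graph of $\zz$ over $B$ we have
$G>0$ wherever $H\ne0$. After one variable is appended to the tower,
$H^{2l}G\in T(B)$ for all large $l$.
\end{lemma}

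\begin{proof}
No point of the graph has $-G\ge0$ and $H\ne0$. The Positivstellensatz
\cite[Theorem~4.4.2]{BCR} gives $t_1-t_2G+H^{2l}=0$ for some $l$ and some
$t_1,t_2\in T(B)$. Append $z=\max(-G,0)$. Then
\[
 H^{2l}G=H^{2l}(z+G)+zt_1+t_2\bigl(z^2-z(z+G)\bigr)
\]
lies in the enlarged cone. Multiplication by $H^2$ raises $l$.
\end{proof}

\begin{theorem}\label{thm:sdp}
A CDS with closed semi-algebraic $\Xi_0$ and $S^u$ has a closed semi-algebraic
safe invariant if and only if \eqref{eq:sos} is feasible for some tower, constant
and degree bound.
\end{theorem}

\begin{proof}
A solution of \eqref{eq:sos} satisfies \textbf{LBC}. Conversely, take a spline
$\varphi$ and a constant $c_0$ from Theorem~\ref{thm:main}. By
Lemma~\ref{lem:loj} on $S^u$, we may multiply $\varphi$ by a weight, and enlarge
$c_0$, so that $\varphi\ge2$ on $S^u$. Represent $\varphi$ by a template. Apply
Lemma~\ref{lem:sos} with $H=\varphi$, taking $G=-\varphi$ on the parts of $\Xi_0$
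and $G=(c_0+1)\rho\varphi-\LL\varphi$ on the parts of $D$. For a common large $l$,
the first two conditions of \eqref{eq:sos} hold with $\Phi=\varphi^{2l+1}$ and
$c=(2l+1)(c_0+1)$. For the third, apply the lemma with $H=1$ and $G=\Phi-1$ on the
parts of $S^u$.
\end{proof}

The tower in this proof depends on the invariant. We do not claim that the search
over towers is convex, and we give no degree bound for the SOS coefficients.

\section{Examples}\label{sec:ex}

The following examples show that the gain over the earlier conditions is strict,
already for constant and linear fields.

\begin{example}\label{ex:quad}
Let $\dot\xx=\xx$ on $D=\RR^2$. Let $\Xi_0$ be the part of the disc $|\xx|\le1/2$
where $x_1\le0$ or $x_2\le0$, and let $S^u$ be the closed disc of radius $1/4$
about $(1,1)$. The spline $\varphi=[x_1][x_2]$ has $\LL\varphi=(2r+2)\varphi$ and
satisfies \textbf{LBC}.

No set $\{\varphi_1\le0,\dots,\varphi_m\le0\}$ with analytic $\varphi_i$ is a safe
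invariant. Suppose one is. Discard any zero functions, and let $F_i$ be the lowest
nonzero homogeneous part of $\varphi_i$ at $0$. It is nonpositive on the second,
third and fourth quadrants. The second and fourth are opposite, so $F_i$ has even
degree, and hence $F_i\le0$ everywhere. Choose $\xx\in S^u$ with all
$F_i(\xx)\ne0$. For small $\varepsilon>0$ the point $\varepsilon\xx$ lies in the
set and flows to $\xx$, a contradiction. So \textbf{GBC} fails, and so do combined
and vector certificates with any number of analytic components.

Nor can $r$ be infinite in Theorem~\ref{thm:main}. A $C^\infty$ solution of
\textbf{LBC} would satisfy $\varphi(\varepsilon\xx)\ge\varepsilon^c\varphi(\xx)$
for $\xx\in S^u$ and $0<\varepsilon\le1$. Its Taylor series at $0$ would then be
nonzero, and the same argument would apply. \qed
\end{example}

\begin{example}\label{ex:den}
Let $\dot x=\dot y=0$ and $\dot t=1$ on $D=\RR^3$, and put
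\[
 U=(t+x^2)^2+x^6+y^2,\qquad p=y^3-tU,\qquad \Xi_0=\{p\le0\},\qquad S^u=\{p>0\}.
\]
For $y=0$, $p$ has the sign of $-t$. For $y\ne0$ we have
$\LL(p/U)=-1-2(t+x^2)y^3/U^2<0$. So $p$ has one zero on each trajectory, where it
passes from positive to negative. Hence $\{p\le0\}$ is a safe invariant, and
Corollaries~\ref{cor:safe} and~\ref{cor:rat} apply.

We claim that no function $\varphi$ analytic near $0$ satisfies, near $0$,
\[
 \varphi=0\text{ on }\{p=0\},\qquad
 \varphi>0\text{ and }\LL\varphi\le c\varphi\text{ on }\{p>0\}.
\]
A solution of \textbf{GBC} would have these properties, since
$\psi(\theta)\le c\theta$ on $[0,1]$. So would the function $pP/Q$ of
Corollary~\ref{cor:rat}, if it were analytic at $0$.

Suppose that $\varphi$ exists. The cubic $p=y^3-ty^2-t((t+x^2)^2+x^6)$ is a
Weierstrass polynomial in $y$. It is irreducible over the convergent power series
in $x,t$, by Eisenstein's criterion at $t$. Divide: $\varphi=ap+R$ with
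$\deg_yR\le2$. For small real $(x,t)$ the cubic has a small real root, at which
$\varphi$, and hence $R$, vanishes. So the resultant of $p$ and $R$ is zero, which
forces $R=0$. Thus $\varphi$ also vanishes at the small complex zeros of $p$.

Expand $\varphi(x,0,x^2s)=x^j(P(s)+O(x))$ with a nonzero polynomial $P$, uniformly
for bounded complex $s$. For $x>0$ and $s<0$ the point $(x,0,x^2s)$ lies in
$\{p>0\}$, and there $\partial_s\varphi\le cx^2\varphi$. Letting $x\to0$ gives
$P\ge0$ and $P'\le0$ on $(-\infty,0)$. But $p(x,0,x^2s)=0$ for $s=-1+ix$, so
$P(-1)=0$. Hence $P$ vanishes on $[-1,0)$, a contradiction. \qed
\end{example}

\begin{example}\label{ex:jump}
Take one mode with $\dot a=0$ and $\dot b=1$ on $D=[0,1]^2$, and one jump with
guard $b^2=a$ and reset $(a,b)\mapsto(b,0)$. The initial state is $(0,0)$, and the
states with $a\ge1/2$ are unsafe. Theorem~\ref{thm:hs} applies with $\varphi=a^2$,
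$N_e=2$ and $\sigma_e=1$.

Suppose that a $C^1$ function $\varphi$ satisfies the conditions of
\cite[Theorem~3]{DGXZ}, or those of Theorem~\ref{thm:hs} with $N_e=1$. Put
$v(a)=\min(1,\max(0,\varphi(a,0)))$. A flow of duration at most $1$ and one jump
take $(a,0)$ to $(\sqrt a,0)$. So $v(\sqrt a)\le Cv(a)$ for a constant $C$. Also
$v(a)=O(a)$. Hence $0<v(1/2)\le C^jv(2^{-2^j})\to0$ as $j\to\infty$, a
contradiction. \qed
\end{example}

\section{Concluding Remarks}\label{sec:con}

For polynomial fields on closed semi-algebraic domains we have obtained:
\begin{itemize}
\item A linear barrier condition that contains \textbf{GBC} and certifies every
closed semi-algebraic invariant by one spline. For fixed $n$ and $r$, the degree
and the number of pieces are polynomial in the size of the system and the
invariant.
\item A characterization of invariant inequalities $p\le0$ by one rational
multiplier, whose denominator is sometimes necessary.
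\item A version for HSs, with a convex jump condition whose exponent is sometimes
necessary.
\item A family of SDPs that loses no certificate when the initial and unsafe sets
are closed and semi-algebraic.
\end{itemize}
We have not tried to optimize how the exponent in Theorem~\ref{thm:main} depends
on $n$, and we report no implementation. The main practical question left is how
to choose a tower when no invariant is known.

\end{document}
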